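# Global Convergence of Wide Superquadratic Networks under μP: Instantaneous Interpolation and the Infinite-Width Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field theory of global convergence for wide two-layer networks requires units that grow at most quadratically in their parameters. This excludes squared-ReLU and quadratic-activation networks with both layers trained, bilinear layers, and CP tensor factorization. We prove four results for square-loss gradient flow in the maximal update parametrization (μP), with semialgebraic units that are homogeneous of any degree $p>2$.

First, for generic labels there are finitely many critical residuals, counting those at infinity and uniformly in the width, and their losses are distinct. Second, under a local smoothness condition, the flow cannot stay near a nonzero residual, even in a time-averaged sense. Third, from Gaussian initialization at width $N$, the loss reaches each fixed level between zero and its initial value in time of exact order $(\log N)^{-(p-2)/2}$. Fourth, the flow converges exponentially to a global minimizer. The law of the neurons stays at its initial value in the limit, and $o(N)$ neurons carry everything that is learned.

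The results apply to squared-ReLU networks on almost every finite dataset. They assume no coercivity, no regularization, and no convergence of the trajectory.

**Keywords.** Mean-field neural networks; μP; global convergence; squared ReLU; tensor factorization; finite-time blow-up; semialgebraic geometry.

**MSC 2020 classification.** Primary: 68T07, 90C26. Secondary: 14P10, 34C11, 15A69.

## 1 Introduction

### 1.1 The gap above degree two

Consider a model $N^{-1}\sum_i\Phi(\theta_i)$ trained by gradient flow with the learning rate scaled by $N$. For two-layer networks this is both the mean-field scaling (Mei et al., 2018) and μP (Yang and Hu, 2021). For two-homogeneous units, Chizat and Bach (2018) showed that the limiting flow, suitably initialized, can converge only to a global minimizer. The recent extension by Petit et al. (2026) still requires the derivative of $\Phi$ to grow at most linearly, and it still assumes that the flow converges.

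The unit $a\langle w,x\rangle_+^2$ is homogeneous of degree three, and so is a rank-one tensor $u\otimes v\otimes w$. For such units these results leave open whether gradient flow at large width reaches a global minimizer, and what its infinite-width limit is. This paper answers both questions for generic data.

The main obstacle is cancellation. Large neurons of opposite signs can produce a bounded output, so a bound on the loss gives no bound on the parameters. The same phenomenon makes low-rank tensor approximation ill posed (de Silva and Lim, 2008). Large neurons also move quickly, so the residual has no modulus of continuity that is uniform in $N$.

### 1.2 The contribution

Theorem A describes the residuals at which a family of neurons of arbitrary number and size can be approximately stationary. For labels outside an algebraic hypersurface, these residuals form a finite set, and the loss distinguishes them. A plateau of the loss therefore determines the residual at most times.

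Theorem B rules out such plateaus. Closeness at most times does not keep any given neuron on course, because one short excursion of the residual can deflect a large neuron. We instead construct a sheet of initial conditions whose trajectories blow up at a common, well-chosen time. A thin neighbourhood of this sheet contains enough neurons to dissipate more than the initial loss.

Theorem C combines the two results to show that the loss collapses in a time that vanishes with the width. Theorem D deduces global convergence and describes the whole trajectory. Corollary 7.1 verifies the hypotheses for concrete architectures. In particular:

> For almost every finite dataset in any input dimension, a two-layer squared-ReLU network with Gaussian initialization, trained in both layers by μP gradient flow, converges to zero loss with probability tending to one as $N\to\infty$. It reaches each fixed intermediate loss level in time of order $(\log N)^{-1/2}$.

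### 1.3 The infinite-width limit

Let $y$ be the label vector and $\mu_0$ the initial law. At every time $t>0$, the output $f_N$, the empirical law $\mu_t^N$ and the tangent kernel $K$ satisfy

$$
f_N(t)\to y,\qquad W_2(\mu^N_t,\mu_0)\to0,\qquad \operatorname{tr}K(t)\to\infty .
$$

The limiting output is thus not the output of the limiting law, as it would be in a classical mean-field limit. The dynamics are not lazy either, since the kernel diverges.

### 1.4 Relation to the literature

The closest convergence results are the conditional theorems of Chizat and Bach (2018), Wojtowytsch (2020) and Petit et al. (2026). From this line of work we take the use of a regular level set to confine escaping neurons. Chen et al. (2022) obtain unconditional convergence with fixed output weights and linearly independent inputs.

For tensor decomposition, Wang et al. (2020) show that the plain overparametrized objective has spurious local minima. They and Ge et al. (2021) prove convergence after passing to a two-homogeneous parametrization and adding regularization and reinitialization. Their width bounds are explicit and exploit low rank. Our results concern the unmodified flow and are asymptotic in the width.

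In the variables $N^{-1/p}\theta_i$ our initialization is small. The first escape of a homogeneous model from the origin was studied by Razin et al. (2021) and Kumar and Haupt (2025). The latter follow the flow to its first saddle and leave the subsequent evolution open.

Theorem A is a variant of the Sard theorem for asymptotic critical values of Kurdyka et al. (2000), and of the finiteness of the Euclidean distance degree (Draisma et al., 2016). Theorem B uses self-similar variables, as in Giga and Kohn (1985), and the shooting principle of Ważewski (1947). The last stage of Theorem D is the usual kernel argument (Chizat et al., 2019).

### 1.5 Organization

Section 2 gives the setting and the hypotheses. Sections 3–6 prove Theorems A–D. Section 7 treats specific architectures, and Section 8 lists what remains open. Appendix A states the standard results that are used. Appendix B verifies the hypotheses for the squared ReLU.

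## 2 Notation, μP, and the gradient-flow setup

### 2.1 Model and dynamics

Fix a unit $\Phi:\mathbb R^m\to\mathbb R^n$ with Jacobian $J$, and labels $y\in\mathbb R^n$. For a network, $\Phi(\theta)$ lists the outputs of one neuron on the training inputs. Set

$$
f_N=\frac1N\sum_{i=1}^N\Phi(\theta_i),\qquad r=y-f_N,\qquad L=\tfrac12|r|^2 .
$$

The parameters start independently from a law $\mu_0$ and follow

$$
\dot\theta_i=-N\nabla_{\theta_i}L=J(\theta_i)^\top r. \tag{1}
$$

Write $\mu^N_t=N^{-1}\sum_i\delta_{\theta_i(t)}$ and $K=N^{-1}\sum_iJ(\theta_i)J(\theta_i)^\top$. The dissipation is

$$
\mathcal D=\frac1N\sum_i|\dot\theta_i|^2=\langle r,Kr\rangle=-\dot L. \tag{2}
$$

By the Minkowski and Cauchy–Schwarz inequalities, for $s\le t$,

$$
\Big(\frac1N\sum_i|\theta_i(t)-\theta_i(s)|^2\Big)^{1/2}\le\int_s^t\sqrt{\mathcal D}\le\sqrt{(t-s)(L(s)-L(t))}. \tag{3}
$$

In particular, when $J$ is locally Lipschitz, (1) has a unique global solution at every finite width. Put

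$$
f_0=\int\Phi\,d\mu_0,\qquad \bar y=y-f_0,\qquad B=|\bar y|+1 .
$$

### 2.2 Critical residuals

For a finite family $\varphi=(\varphi_1,\dots,\varphi_k)$ in $\mathbb R^m$, let

$$
F(\varphi)=\sum_i\Phi(\varphi_i),\qquad \kappa(r,\varphi)=\sum_i|\varphi_i|\,|J(\varphi_i)^\top r| .
$$

The quantity $\kappa$ measures stationarity under relative changes of each neuron.

**Definition 2.1 (Critical residuals).** Let $\mathcal N$ be the set of pairs $(r,f)$ such that, for every $\varepsilon>0$, some $\tilde r$ and some finite family $\varphi$ satisfy

$$
|\tilde r-r|+|F(\varphi)-f|+\kappa(\tilde r,\varphi)<\varepsilon. \tag{4}
$$

The set of critical residuals is $\mathcal K(\bar y)=\{r:(r,\bar y-r)\in\mathcal N\}$.

**Definition 2.2 (Regular residual).** A vector $r\ne0$ is regular if $\langle r,\Phi\rangle$ is $C^2$ in an $\mathbb R^m$-neighbourhood of its set of maximizers on the unit sphere $\mathbb S$.

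### 2.3 Hypothesis labels

**H1. Homogeneity.** The map $\Phi$ is semialgebraic and $C^1$, with $J$ locally Lipschitz. For some $p>2$, it satisfies $\Phi(s\theta)=s^p\Phi(\theta)$ for all $s\ge0$. We write $q=p-2$.

**H2. Expressivity.** For every $r\ne0$ there is a $\theta$ with $\langle r,\Phi(\theta)\rangle>0$.

**H3. Initialization.** The law $\mu_0$ has a continuous positive density and a finite moment of order $2p-2$.

**H4. Generic data.** (a) Distinct elements of $\mathcal K(\bar y)$ have distinct norms. (b) Every nonzero element of $\mathcal K(\bar y)$ is regular.

If the image of $\Phi$ is symmetric under negation, H2 costs nothing. One replaces $\mathbb R^n$ by the span of the image and $y$ by its projection. The flow is unchanged, and $L$ becomes the excess loss over the global minimum. Theorem A shows that H4(a) is generic, and H4(b) is automatic when $\Phi$ is $C^2$.

The tail of the initialization enters through

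$$
\beta=\frac1{4m(p-1)},\qquad R_N=\sup\{R:\text{the density of }\mu_0\text{ is at least }N^{-\beta}\text{ on }\{|\theta|\le R\}\}.
$$

Under H3, $R_N\to\infty$. For a nondegenerate Gaussian law, $R_N\asymp\sqrt{\log N}$.

### 2.4 Conventions

The objects $\Phi$, $y$ and $\mu_0$ are fixed as $N\to\infty$. Positive constants $c,C$ may depend on them, but never on $N$. "With high probability" (w.h.p.) means with probability tending to one. Limits of random variables are in probability.

By the law of large numbers and (2), w.h.p. $|r(t)|\le B$ for all $t\ge0$. We work on this event throughout.

### 2.5 Bulk and tail neurons

**Lemma 2.3 (Slow neurons).** *Assume H1 and put $I(t)=\int_0^t|r|$. There are constants $c_0,C_0$ such that $|\theta_i(0)|^qI(t)\le c_0$ implies*

$$
|\theta_i(t)-\theta_i(0)|\le C_0|\theta_i(0)|^{p-1}I(t),\qquad |\Phi(\theta_i(t))-\Phi(\theta_i(0))|\le C_0|\theta_i(0)|^{2p-2}I(t).
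$$

*Proof.* Homogeneity gives $\|J(\theta)\|\le C_\Phi|\theta|^{p-1}$. While $|\theta_i|\le2|\theta_i(0)|$, the displacement is at most $2^{p-1}C_\Phi|\theta_i(0)|^{p-1}I(t)$. For $c_0=2^{-p}/C_\Phi$ this is at most $|\theta_i(0)|/2$, so the norm bound persists up to time $t$. The second estimate follows from the mean value inequality. ∎

**Lemma 2.4 (Bulk–tail splitting).** *Assume H1 and H3. Let $\iota_N\to0$ be deterministic and positive, and set $\mathcal O=\{i:|\theta_i(0)|^{2q}>1/\iota_N\}$. Then*

$$
\frac{|\mathcal O|}N\to0,\qquad \frac1{\iota_NN}\sum_{i\in\mathcal O}|\theta_i(0)|^2\to0,\qquad \sup_{t:\,I(t)\le\iota_N}\Big|\frac1N\sum_{i\notin\mathcal O}\Phi(\theta_i(t))-f_0\Big|\to0 .
$$

*For large $N$, if $i\notin\mathcal O$ and $I(t)\le\iota_N$, then $|\theta_i(t)-\theta_i(0)|\le C_0\sqrt{\iota_N}\,|\theta_i(0)|$.*

*Proof.* By H3 and Markov's inequality, $N^{-1}\sum_{i\in\mathcal O}|\theta_i(0)|^{2p-2}\to0$. For large $N$ and $i\in\mathcal O$, each of $1$, $|\theta_i(0)|^2/\iota_N$ and $|\Phi(\theta_i(0))|$ is at most $C|\theta_i(0)|^{2p-2}$. This proves the first two limits. With the law of large numbers, it also proves the third at $t=0$.

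For $i\notin\mathcal O$ we have $|\theta_i(0)|^q\iota_N\le\sqrt{\iota_N}$, so Lemma 2.3 applies. It gives the displacement bound. It also shows that the bulk output changes by at most $C_0\iota_NN^{-1}\sum_i|\theta_i(0)|^{2p-2}$, which tends to zero. ∎

## 3 Theorem A: finiteness of the critical residuals

**Theorem A.** *Assume H1. For every $\bar y$, the set $\{|r|:r\in\mathcal K(\bar y)\}$ is a finite subset of $[0,|\bar y|]$. Outside the zero set of a nonzero polynomial in $\bar y$, H4(a) holds. Whenever H4(a) holds, $\mathcal K(\bar y)$ is finite.*

The labels (S1)–(S5) refer to the facts stated in Appendix A.

### 3.1 Reduction to a fixed number of neurons

**Lemma 3.1.** *In Definition 2.1 one may take families of exactly $n+1$ vectors. Hence $\mathcal N$ is semialgebraic.*

*Proof.* Fix $\tilde r$. The map

$$
V(\theta)=\big(\Phi(\theta),\ |\theta|\,|J(\theta)^\top\tilde r|\big)\in\mathbb R^{n+1}
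$$

is homogeneous of degree $p$. By Carathéodory's theorem for cones, $\sum_iV(\varphi_i)$ is a nonnegative combination of at most $n+1$ of its terms. Absorb the coefficients into the $\varphi_i$ by homogeneity, and pad with zeros. Neither $F$ nor $\kappa$ changes. Now apply (S1). ∎

### 3.2 Orthogonality along critical curves

**Lemma 3.2.** *If $s\mapsto(r(s),f(s))$ is a $C^1$ semialgebraic map from an open interval into $\mathcal N$, then $\langle r,f'\rangle=0$.*

*Proof.* Suppose not, and shrink the interval so that $\langle r,f'\rangle$ has a constant nonzero sign. By Lemma 3.1 and (S2), choose semialgebraic maps $\tilde r(s,\varepsilon)$ and $\varphi_i(s,\varepsilon)$, $i\le n+1$, that satisfy (4). Put $\tilde f=F(\varphi)$.

By (S3), on a rectangle $I'\times(0,\varepsilon_0)$ these maps are $C^1$, and each $\varphi_i$ vanishes either everywhere or nowhere. Discard those that vanish and put $u_i=\varphi_i/|\varphi_i|$. Apply (S3) again, now to derivatives in $s$. On a smaller rectangle of the same form, $|\varphi_i|$ and all coordinates of $u_i$ and $\tilde f$ are then monotone in $s$.

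Fix a nondegenerate compact interval $I''$ in its base. By (S4), there is an $A$ such that $\varepsilon^A\le|\varphi_i|\le\varepsilon^{-A}$ on $I''$ for all small $\varepsilon$. Monotonicity gives

$$
\int_{I''}\frac{|\partial_s\varphi_i|}{|\varphi_i|}\le\int_{I''}\big|\partial_s\log|\varphi_i|\big|+\int_{I''}|\partial_su_i|\le2A\log\frac1\varepsilon+2m .
$$

It also gives $\int_{I''}|\partial_s\tilde f|\le C$, because $\tilde f$ is uniformly bounded there.

By (4), $|\varphi_i|\,|J(\varphi_i)^\top\tilde r|\le\varepsilon$ and $|\tilde r-r|\le\varepsilon$. Therefore

$$
\Big|\int_{I''}\langle r,\partial_s\tilde f\rangle\Big|\le C\varepsilon+(n+1)\,\varepsilon\Big(2A\log\frac1\varepsilon+2m\Big)\longrightarrow0 .
$$

On the other hand, $\tilde f\to f$ uniformly as $\varepsilon\to0$. Integration by parts shows that the integral converges to $\int_{I''}\langle r,f'\rangle\ne0$, a contradiction. ∎

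### 3.3 Proof of Theorem A

Euler's identity $J(\theta)\theta=p\Phi(\theta)$ gives $p|\langle\tilde r,F(\varphi)\rangle|\le\kappa(\tilde r,\varphi)$. Thus $\langle r,f\rangle=0$ on $\mathcal N$, and $|r|\le|\bar y|$ on $\mathcal K(\bar y)$.

The set of norms is semialgebraic. If it were infinite, it would contain an interval of positive numbers. By (S2) and (S3) there would be a $C^1$ semialgebraic curve $r(s)\in\mathcal K(\bar y)$ with $|r(s)|=s$. For $f=\bar y-r$ we would get $\langle r,f'\rangle=-s$, contrary to Lemma 3.2.

The set of $\bar y$ that violate H4(a) is semialgebraic. Suppose it has nonempty interior. By (S2) and (S3), on some open set there are $C^1$ semialgebraic selections $r_1(\bar y)\ne r_2(\bar y)$ from $\mathcal K(\bar y)$ with equal norms. Lemma 3.2, applied along a line of direction $v$, gives $\langle r_k,v-\partial_vr_k\rangle=0$. Hence

$$
\nabla_{\bar y}\tfrac12|r_k|^2=r_k,\qquad k=1,2 .
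$$

The left sides agree, so $r_1=r_2$, a contradiction. By (S1), the exceptional set lies in the zero set of a nonzero polynomial. The last assertion of the theorem follows from the first. ∎

## 4 Theorem B: escape from a nearly constant residual

**Theorem B.** *Assume H1–H3, and let $r_*\neq0$ be regular. There are $\eta_*,A_*>0$ such that w.h.p.*

$$
\frac1T\int_0^T|r(t)-r_*|\,dt>\eta_*\qquad\text{for every }T\in[A_*R_N^{-q},1].
$$

In this section constants may also depend on $r_*$. Define

$$
P_*=\max_{\mathbb S}\langle r_*,\Phi\rangle>0,\qquad H=\frac{\langle r_*,\Phi\rangle}{P_*},\qquad \Gamma=\{u\in\mathbb S:H(u)=1\},\qquad c_*=(pqP_*)^{-1/q}.
$$

### 4.1 Self-similar variables

Given a time $T_*>0$, set

$$
\tau=\log\frac{T_*}{T_*-t},\qquad \theta(t)=c_*(T_*-t)^{-1/q}z(\tau),\qquad \xi(\tau)=\frac{r(t)-r_*}{P_*}. \tag{5}
$$

The equation $\dot\theta=J(\theta)^\top r$ on $[0,T_*)$ becomes

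$$
z'=-\frac zq+\frac1{pq}\big(\nabla H(z)+J(z)^\top\xi\big),\qquad\tau\ge0. \tag{6}
$$

The function $|z|^p-H(z)$ is nonnegative and vanishes on $\Gamma$. So on $\Gamma$,

$$
\nabla^2H\preceq\nabla^2|z|^p\preceq p(p-1)\,\mathrm{Id}.
$$

Since $-1/q+(p-1)/q=1$, regularity provides $\delta_0\in(0,1/4]$ such that

$$
-\frac1q+\frac{\lambda_{\max}(\nabla^2H)}{pq}\le1+\frac1{2q}\qquad\text{on }U=\{z:\operatorname{dist}(z,\Gamma)<\delta_0\}. \tag{7}
$$

### 4.2 A sheet of exploding trajectories

**Lemma 4.1.** *There are $\omega>0$ and a nonempty open set $V\subset\mathbb S$ with the following property. Let $\xi$ be continuous, with*

$$
\sup_{\tau\ge0}\int_\tau^{\tau+1}|\xi|\le\omega. \tag{8}
$$

*Then for each $v\in V$ there is a point $z_v\in U$ on the ray through $v$ such that, for every $\tau_1\ge0$, each solution of (6) with*

$$
|z(0)-z_v|\le\frac{\delta_0}6\,e^{-(p-1)\tau_1/q}
$$

*stays in $U$ on $[0,\tau_1]$.*

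*Proof.* In the variables $u=z/|z|$ and $g=|z|^{-q}$, equation (6) reads

$$
u'=\frac{\nabla_{\mathbb S}H(u)+\nabla_{\mathbb S}\langle\xi,\Phi\rangle(u)}{pq\,g},\qquad g'=g-H(u)-\langle\xi,\Phi(u)\rangle. \tag{9}
$$

By (S5) and compactness, choose $\alpha\in(0,1/16)$ so small that $[1-2\alpha,1)$ contains no critical value of $H|_{\mathbb S}$, and every point of

$$
W=\{z:H(u)\ge1-2\alpha,\ |g-1|\le3\alpha\}
$$

is at distance less than $\delta_0/2$ from $\Gamma$. Let $V=\{u\in\mathbb S:H(u)>1-\alpha\}$.

Fix $u(0)=v\in V$, and let $g(0)$ range over $[1-4\alpha,1+4\alpha]$. Denote by $\tau_{\rm out}$ the first exit time of $g$ from $(1/2,2)$.

*Step 1: the direction is confined.* Before $\tau_{\rm out}$, whenever $1-2\alpha\le H(u)\le1-\alpha$, equation (9) gives $\frac d{d\tau}H(u)\ge c-C|\xi|$. Take $\omega$ with $C\omega<\min(c,\alpha)$. Over an interval of length $s$ spent in this band, the change in $H(u)$ is at least

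$$
cs-C\omega(s+1)>-\alpha .
$$

The band therefore cannot be crossed downwards, and $H(u)>1-2\alpha$ before $\tau_{\rm out}$.

*Step 2: shooting in the radius.* For $\tau\le\tau'<\tau_{\rm out}$, variation of constants gives

$$
g(\tau')-1=e^{\tau'-\tau}\big(g(\tau)-1+\vartheta\big),\qquad \vartheta=\int_\tau^{\tau'}e^{\tau-s}\big(1-H(u)-\langle\xi,\Phi(u)\rangle\big)\,ds. \tag{10}
$$

By Step 1 and (8), $|\vartheta|\le2\alpha+C\omega\le3\alpha$ for small $\omega$.

Let $E_\pm$ be the set of values $g(0)$ for which $\pm(g(\tau)-1)>3\alpha$ at some $\tau<\tau_{\rm out}$. Both sets are relatively open, by continuous dependence on the initial condition. Each contains one endpoint of $[1-4\alpha,1+4\alpha]$. They are disjoint, because by (10) the sign of $g-1$ cannot change once $|g-1|>3\alpha$.

By connectedness, some value of $g(0)$ lies in neither set. The corresponding solution $\bar z$ has $\tau_{\rm out}=\infty$ and stays in $W$. Put $z_v=\bar z(0)$.

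*Step 3: stability.* While $|z-\bar z|\le\delta_0/2$, the segment joining $z$ and $\bar z$ lies in $U$. By (7) and the local Lipschitz property of $J$,

$$
\frac d{d\tau}|z-\bar z|\le\Big(1+\frac1{2q}+C|\xi|\Big)|z-\bar z| .
$$

Take $C\omega\le\min(1,1/(2q))$. Since $1+1/q=(p-1)/q$, Gronwall's inequality gives

$$
|z(\tau)-\bar z(\tau)|\le e\cdot e^{(p-1)\tau/q}\,|z(0)-z_v| .
$$

On $[0,\tau_1]$ the right side is at most $e\delta_0/6<\delta_0/2$. The estimate therefore persists up to $\tau_1$, and $z$ stays in $U$. ∎

### 4.3 Occupancy of small cubes

The sheet $\{z_v\}$ depends on the residual, and hence on all the neurons. The next lemma is uniform in space, so this dependence causes no difficulty.

**Lemma 4.2.** *Partition $\mathbb R^m$ into a grid of cubes of side $N^{-1/(2m)}$. W.h.p., every cube contained in $\{|\theta|\le R_N\}$ contains at least $\frac12N^{1/2-\beta}$ of the points $\theta_i(0)$.*

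*Proof.* Each such cube has probability at least $N^{-1/2-\beta}$, so there are at most $N^{1/2+\beta}$ of them. By Chernoff's inequality, the failure probability is at most $N^{1/2+\beta}\exp(-N^{1/2-\beta}/8)$. This tends to zero because $\beta<1/4$. ∎

### 4.4 Proof of Theorem B

Set $\eta_*=\omega P_*/11$ and $A_*=2(2c_*)^q$. Work on the event of Lemma 4.2. Suppose that $\int_0^T|r-r_*|\le\eta_*T$ for some $T\in[A_*R_N^{-q},1]$.

*Choice of the blow-up time.* Apply the maximal inequality of Appendix A to $|r-r_*|\mathbf 1_{[0,T]}$ at level $4\eta_*$. The exceptional set has measure at most $T/4$. So some $T_*\in[T/2,T]$ satisfies

$$
\int_{T_*-h}^{T_*}|r-r_*|\le4\eta_*h\qquad\text{for all }0<h\le T_* .
$$

Use this $T_*$ in (5). With $h=T_*e^{-\tau}$, we have $T_*-t\ge h/e$ on the interval corresponding to $[\tau,\tau+1]$. Since $d\tau=dt/(T_*-t)$, it follows that $\int_\tau^{\tau+1}|\xi|\le4e\eta_*/P_*\le\omega$. Thus Lemma 4.1 applies.

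*Number of neurons near the sheet.* Put

$$
\ell=\frac{2\sqrt m}{c_*}N^{-1/(2m)},\qquad \Lambda=c_*T_*^{-1/q}.
$$

Choose at least $c\ell^{1-m}$ directions $v\in V$ at mutual distance at least $4\ell$. Since $3/4<|z_v|<5/4$, the balls of radius $\ell$ about the points $z_v$ are disjoint.

At time zero $\theta=\Lambda z$, and the range of $T$ gives $c_*\le\Lambda\le R_N/2$. In the variable $\theta$, the balls therefore have radius at least $2\sqrt m\,N^{-1/(2m)}$, and for large $N$ they lie in $\{|\theta|\le R_N\}$. Each contains a grid cube. By Lemma 4.2, the fraction of neurons that start in these balls is at least

$$
c\,\ell^{1-m}N^{-1/2-\beta}\ge c'\ell N^{-\beta}. \tag{11}
$$

*Dissipation of each such neuron.* Define $\tau_1$ by $6\ell e^{(p-1)\tau_1/q}=\delta_0$. Put $\tau_0=\tau_1-q\log4$, which is positive for large $N$. Let $t_0<t_1$ be the corresponding times and let $h=T_*-t_1$. Then $h\le e^{-\tau_1}$ and $T_*-t_0=4^qh$.

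By Lemma 4.1, each neuron counted in (11) has $z\in U$ up to time $\tau_1$. Hence

$$
|\theta_i(t_1)|\ge\tfrac34c_*h^{-1/q},\qquad |\theta_i(t_0)|\le\tfrac5{16}c_*h^{-1/q}.
$$

By Cauchy–Schwarz,

$$
\int_{t_0}^{t_1}|\dot\theta_i|^2\ge\frac{|\theta_i(t_1)-\theta_i(t_0)|^2}{t_1-t_0}\ge c\,h^{-p/q}\ge c'\ell^{-p/(p-1)}. \tag{12}
$$

Combining (2), (11) and (12) gives

$$
\tfrac12B^2\ge L(0)\ge\int_{t_0}^{t_1}\mathcal D\ge cN^{-\beta}\ell^{-1/(p-1)}\ge c'N^{\beta}.
$$

The constant does not depend on $T$ or on the realization. This is impossible for large $N$. ∎

## 5 Theorem C: instantaneous interpolation

**Theorem C.** *Assume H1–H4. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that w.h.p.*

$$
L(t)\le\varepsilon\qquad\text{for all }t\ge C_\varepsilon R_N^{-(p-2)} .
$$

*If $\mu_0$ is Gaussian and $0<\varepsilon<\frac12|\bar y|^2$, there are constants $c,C'_\varepsilon>0$ such that w.h.p.*

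$$
c\,(\log N)^{-(p-2)/2}\le\inf\{t:L(t)\le\varepsilon\}\le C'_\varepsilon(\log N)^{-(p-2)/2}.
$$

### 5.1 A plateau determines the residual

**Lemma 5.1.** *For every $\eta'>0$ there is $\kappa_0>0$ such that, for every $r$ and every finite family $\varphi$,*

$$
|r|\le B,\quad |r+F(\varphi)-\bar y|\le\kappa_0,\quad \kappa(r,\varphi)\le\kappa_0\quad\Longrightarrow\quad\operatorname{dist}(r,\mathcal K(\bar y))<\eta' .
$$

*Proof.* Otherwise there are counterexamples with $\kappa_0\to0$. Their residuals have a subsequential limit. By Definition 2.1 this limit lies in $\mathcal K(\bar y)$, a contradiction. ∎

**Proposition 5.2.** *Assume H1, H3 and H4(a). For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. For each deterministic positive sequence $T=T_N\to0$, w.h.p.*

$$
L(\delta T)-L(T)\le\delta\quad\Longrightarrow\quad\frac1T\int_0^T|r-r_*|\le\eta\ \text{ for some }r_*\in\mathcal K(\bar y).
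$$

*Proof.* By Theorem A and H4(a), the values $\frac12|r_*|^2$ for $r_*\in\mathcal K(\bar y)$ are separated by some $\gamma>0$. Put $\eta'=\min(\eta/2,\gamma/(4B))$ and take $\kappa_0$ from Lemma 5.1. Choose $\delta\in(0,\gamma/2)$ so small that

$$
b:=\delta+\frac{(B+2)^2\delta}{\kappa_0}<\min\Big(1,\frac{\eta}{4B}\Big).
$$

Apply Lemma 2.4 with $\iota_N=BT$, which bounds $I(t)$ on $[0,T]$. Set

$$
M(t)=\frac1N\sum_{i\in\mathcal O}|\theta_i(t)|^2,\qquad \varphi(t)=\big(N^{-1/p}\theta_i(t)\big)_{i\in\mathcal O}.
$$

Then $F(\varphi)$ is the output of the tail neurons. W.h.p., $M(0)\le\delta T$ and $|r+F(\varphi)-\bar y|\le\kappa_0$ on all of $[0,T]$. By homogeneity and Cauchy–Schwarz,

$$
\kappa(r,\varphi)=\frac1N\sum_{i\in\mathcal O}|\theta_i|\,|\dot\theta_i|\le\sqrt{M\mathcal D}. \tag{13}
$$

Suppose that $L(\delta T)-L(T)\le\delta$. Applying (3) on $[0,\delta T]$ and on $[\delta T,T]$ gives

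$$
\int_0^T\sqrt{\mathcal D}\le(B+1)\sqrt{\delta T},\qquad \sup_{[0,T]}\sqrt M\le(B+2)\sqrt{\delta T}.
$$

By (13), $\int_0^T\kappa(r,\varphi)\le(B+2)^2\delta T$. The set

$$
\mathcal G=\{t\in[\delta T,T]:\kappa(r(t),\varphi(t))\le\kappa_0\}
$$

therefore omits a part of $[0,T]$ of measure at most $bT$.

For $t\in\mathcal G$, Lemma 5.1 places $r(t)$ within $\eta'$ of a critical residual. The losses of any two critical residuals obtained in this way differ by at most $\delta+2B\eta'<\gamma$. So they are all the same point $r_*$. Since $|r-r_*|\le2B$ at all times, the average of $|r-r_*|$ over $[0,T]$ is at most $\eta'+2Bb\le\eta$. ∎

### 5.2 Proof of Theorem C

The nonzero critical residuals are finite in number and regular. Apply Theorem B to each of them. Choose $\eta\in(0,\sqrt{2\varepsilon}]$ no larger than any of the resulting $\eta_*$, and $A\ge1$ no smaller than any of the $A_*$. Take $\delta$ from Proposition 5.2, fix an integer $k>B^2/(2\delta)$, and set

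$$
T_j=A\delta^{-j}R_N^{-q},\qquad 0\le j\le k .
$$

These finitely many times tend to zero. So w.h.p. the conclusions of Theorem B and Proposition 5.2 hold at all of them.

The total decrease of the loss is at most $B^2/2$. Hence $L(T_{j-1})-L(T_j)\le\delta$ for some $1\le j\le k$. Proposition 5.2 gives $r_*\in\mathcal K(\bar y)$ with $\int_0^{T_j}|r-r_*|\le\eta T_j$, and Theorem B forces $r_*=0$. As $|r|$ is nonincreasing, $|r(T_j)|\le\eta$. This proves the first claim with $C_\varepsilon=A\delta^{-k}$.

For Gaussian $\mu_0$, the upper bound follows from $R_N\asymp\sqrt{\log N}$. For the lower bound, w.h.p. $\max_i|\theta_i(0)|\le C\sqrt{\log N}$. At $t=c(\log N)^{-q/2}$ with $c$ small, Lemma 2.3 applies to every neuron, and

$$
|f_N(t)-f_N(0)|\le C_0Bt\cdot\frac1N\sum_i|\theta_i(0)|^{2p-2}\to0. \tag{14}
$$

Thus $L(t)\to\frac12|\bar y|^2$ at this time. ∎

**Remark 5.3 (Role of the tail).** If $\mu_0$ has bounded support, the inequality in (14) holds on a time interval independent of $N$. Unbounded support is therefore necessary for instantaneous interpolation.

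## 6 Theorem D: global convergence and the limiting trajectory

**Theorem D.** *Assume H1–H4 and fix $t_0>0$.*

1. *There is $\lambda>0$, depending only on $\Phi$ and $\mu_0$, such that w.h.p. $L(t)\le L(s)e^{-2\lambda(t-s)}$ for all $0\le s\le t$, and the parameters converge to a global minimizer.*
2. *The empirical law satisfies $\sup_{t\ge0}W_2(\mu^N_t,\mu_0)\to0$.*
3. *There is a set $\mathcal O$ of neurons, determined by their initial norms, such that $|\mathcal O|/N\to0$ and*
$$
\max_{i\notin\mathcal O}\,\sup_{t\ge0}\frac{|\theta_i(t)-\theta_i(0)|}{|\theta_i(0)|}\to0,\qquad \sup_{t\ge t_0}\Big|\frac1N\sum_{i\in\mathcal O}\Phi(\theta_i(t))-\bar y\Big|\to0 .
$$
4. *If $\bar y\ne0$, then $\inf_{t\ge t_0}\operatorname{tr}K(t)\to\infty$.*

### 6.1 Persistence of the kernel lower bound

**Lemma 6.1.** *There is $\lambda>0$ such that w.h.p. $K(t)\succeq\lambda\,\mathrm{Id}$ for all $t\ge0$. Moreover, $\int_0^\infty|r|\to0$ and $\int_0^\infty\sqrt{\mathcal D}\to0$.*

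*Proof.* For $r\ne0$, H2 and Euler's identity show that $J(\theta)^\top r\ne0$ on an open subset of the unit ball. By H3, the matrix $\int_{|\theta|\le1}JJ^\top d\mu_0$ is positive definite. Call its least eigenvalue $3\lambda$.

W.h.p., the neurons that start in the unit ball contribute at least $2\lambda\,\mathrm{Id}$ to $K(0)$. By Lemma 2.3 and continuity of $J$, there is a constant $\iota>0$ such that $K(t)\succeq\lambda\,\mathrm{Id}$ as long as $I(t)\le\iota$. During that period $|r|$ decays at rate at least $\lambda$.

Given $\iota'\in(0,\iota]$, put $s=\iota'/(3B)$. By Theorem C, w.h.p. $|r(s)|\le\lambda\iota'/3$. As long as $I(t)\le\iota$, we then have

$$
I(t)\le Bs+\frac{|r(s)|}\lambda\le\frac23\iota' .
$$

So $I$ never reaches $\iota$. This proves the kernel bound. Since $\iota'$ is arbitrary, it also proves $I(\infty)\to0$.

While $r\neq0$, we have $-\frac d{dt}|r|=\mathcal D/|r|\ge\sqrt{\lambda\mathcal D}$. Together with (3), this gives

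$$
\int_0^\infty\sqrt{\mathcal D}\le B\sqrt s+\frac{|r(s)|}{\sqrt\lambda}\qquad\text{for every }s>0 .
$$

Let $N\to\infty$ and then $s\to0$. ∎

### 6.2 Proof of Theorem D

Lemma 6.1 and (2) give the exponential decay. The trajectory has finite length, so it converges, and its limit has zero loss. This proves statement 1.

By (3), $W_2(\mu_t^N,\mu_0^N)\le\int_0^\infty\sqrt{\mathcal D}\to0$. Also $W_2(\mu_0^N,\mu_0)\to0$, because $\mu_0$ has a finite second moment. This proves statement 2.

Choose a deterministic sequence $\iota_N\to0$ so slowly that $I(\infty)\le\iota_N$ w.h.p. Lemma 2.4 then applies at all times. It provides $\mathcal O$ and the displacement bound, and it shows that the bulk output tends to $f_0$ uniformly. By Theorem C, the total output tends to $y$ uniformly on $[t_0,\infty)$. This proves statement 3.

For this set $\mathcal O$, Lemma 2.4 and (3) show that $M(t)=N^{-1}\sum_{i\in\mathcal O}|\theta_i(t)|^2$ tends to zero uniformly in $t$. Euler's identity and Cauchy–Schwarz give

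$$
p\,\Big|\frac1N\sum_{i\in\mathcal O}\Phi(\theta_i)\Big|\le\sqrt{M\operatorname{tr}K}.
$$

The left side tends to $p|\bar y|$ uniformly on $[t_0,\infty)$. This proves statement 4. ∎

## 7 Architectures and targets

In the table, $\tilde x=(x,1)$ is an input with a bias coordinate, $Z$ is a matrix of tokens, $\mathcal A$ is a linear measurement map, and $k$ is an integer. All parameters of each unit are trained.

| Architecture | Unit | $p$ | Gaussian time scale |
|---|---|---|---|
| Squared ReLU | $a\langle w,\tilde x\rangle_+^2$ | $3$ | $(\log N)^{-1/2}$ |
| Power ReLU, $k\ge3$ | $a\langle w,\tilde x\rangle_+^k$ | $k+1$ | $(\log N)^{-(k-1)/2}$ |
| Monomial activation, $k\ge2$ | $a\langle w,\tilde x\rangle^k$ | $k+1$ | $(\log N)^{-(k-1)/2}$ |
| Bilinear layer | $a\langle v,\tilde x\rangle\langle w,\tilde x\rangle$ | $3$ | $(\log N)^{-1/2}$ |
| Linear attention head | $W_VZZ^\top W_K^\top W_QZ$ | $3$ | $(\log N)^{-1/2}$ |
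| CP factorization, $k\ge3$ | $\mathcal A(u_1\otimes\cdots\otimes u_k)$ | $k$ | $(\log N)^{-(k-2)/2}$ |

**Corollary 7.1.** *Let $\mu_0$ satisfy H3.*

1. *For the squared ReLU and any $n,d\ge1$, Theorems C and D hold for Lebesgue-almost every dataset $(x_j,y_j)_{j\le n}\in(\mathbb R^d\times\mathbb R)^n$.*
2. *For each other row, and every finite set of inputs or measurements, they hold for all labels outside the zero set of a nonzero polynomial. Here $L$ denotes the excess loss over the global minimum.*

*Proof.* Every unit in the table satisfies H1, and its image is symmetric under negation. Except in the first row, the units are $C^2$, so H4(b) holds. After projection onto the span of the image, H2 holds, and Theorem A gives H4(a) outside the zero set of a nonzero polynomial. The first row is Proposition B.1. ∎

The last row includes decomposition, completion and sensing of tensors of every order at least three. No incoherence or restricted isometry condition is needed, because the conclusion concerns the training loss. In the second case of the corollary, adding arbitrarily small label noise with a density makes the conclusion valid almost surely for any target.

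## 8 Open problems and outlook

### 8.1 Exceptional labels

For special labels, distinct critical residuals can have the same loss. A plateau then no longer determines the residual. Our theorems do not decide this case, which may include noiseless low-rank tensors.

### 8.2 Gates with a kink

ReGLU and SwiGLU units grow cubically but do not satisfy H1. Their escape directions can lie on a kink of the homogeneous limit, where the stability estimate in Lemma 4.1 is unavailable.

### 8.3 Quantitative width and discrete time

The constants obtained from Lemma 5.1 are not explicit, so we give no bound on the required width in terms of the dimension or the sample size. We also do not treat gradient descent with a finite step size, or the generalization of the selected minimizer.

## Appendix A. Auxiliary results

The following facts can be found in Bochnak et al. (1998) and van den Dries (1998).

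**(S1) Definability and dimension.** A set defined by a first-order formula in semialgebraic sets is semialgebraic. In particular, so are derivatives and partial maxima of semialgebraic functions. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Projections do not increase dimension. A set whose projection has dimension at most $d_1$, and whose fibres have dimension at most $d_2$, has dimension at most $d_1+d_2$.

**(S2) Choice.** A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S3) Cell decomposition.** A semialgebraic map on a nonempty open set is $C^1$ on some nonempty open subset. Let $I$ be an open interval. Finitely many semialgebraic functions on $I\times(0,1)$ are $C^1$ and of constant sign (positive, negative or zero) on some nonempty open rectangle $I'\times(0,\varepsilon_0)$. To obtain it, take a compatible cylindrical $C^1$ decomposition and a rectangle inside the lowest band over an open base cell.

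**(S4) Polynomial growth.** If $g:(0,\varepsilon_0)\to\mathbb R$ is semialgebraic, then $|g(\varepsilon)|\le\varepsilon^{-A}$ for some $A$ and all small $\varepsilon$.

**(S5) Critical values.** A $C^1$ semialgebraic function on a sphere has finitely many critical values.

We also use the one-sided Hardy–Littlewood maximal inequality (Riesz, 1932). For integrable $g\ge0$ on $\mathbb R$ and $\lambda>0$,

$$
\operatorname{Leb}\Big\{s:\ \sup_{h>0}\frac1h\int_{s-h}^sg>\lambda\Big\}\le\frac1\lambda\int g .
$$

## Appendix B. Genericity for the squared ReLU

**Proposition B.1.** *For $X=(x_1,\dots,x_n)$, let $\Phi_X(a,w)=(a\langle w,\tilde x_j\rangle_+^2)_{j\le n}$, with $w\in\mathbb R^{d+1}$. Then H2 and H4 hold for almost every $(X,y)$.*

The proof uses affine changes of the inputs. These preserve the critical residuals but move the maximizers on the sphere.

*Proof.* We may assume that the inputs are distinct. The hyperplanes $\langle w,\tilde x_j\rangle=0$ are then distinct. For $r\neq0$, put

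$$
h(w)=\sum_jr_j\langle w,\tilde x_j\rangle_+^2 .
$$

If $r_j\ne0$, then $h$ fails to be $C^2$ at any point that lies only on the $j$th hyperplane. So $h\not\equiv0$, and H2 holds. For each $X$ the map $y\mapsto\bar y$ is a translation, so it suffices to treat almost every $(X,\bar y)$. The set on which H4(a) fails is semialgebraic, and it is null by Theorem A and Fubini's theorem.

*Step 1: invariance.* Let

$$
A=\begin{pmatrix}A_0&b\\0&1\end{pmatrix},\qquad A_0\in GL_d,\quad b\in\mathbb R^d,
$$

and write $AX=(A_0x_j+b)_j$. Then $\Phi_{AX}(a,w)=\Phi_X(a,A^\top w)$. An invertible linear change of parameters changes $\kappa$ by at most a constant factor. Hence $X$ and $AX$ have the same set $\mathcal K(\bar y)$.

*Step 2: a fixed residual.* Fix $X$ and $r\ne0$. Let $(a,w)$ maximize $\langle r,\Phi_{AX}\rangle=a\,h(A^\top w)$ on $\mathbb S$, and put $v=A^\top w$ and $G=A^\top A$. The maximum is positive, so $a\ne0$ and $h(v)\ne0$. Since $h$ is $C^1$, the Lagrange condition gives $G\nabla h(v)\in\mathbb Rv$.

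The maximizer lies on the $j$th hyperplane of $AX$ exactly when $\langle v,\tilde x_j\rangle=0$. In that case $(G,v/|v|)$ belongs to the semialgebraic set

$$
\mathcal Z_j=\{(G,v):\ G=G^\top,\ |v|=1,\ \langle v,\tilde x_j\rangle=0,\ h(v)\ne0,\ G\nabla h(v)\in\mathbb Rv\}.
$$

Here $v$ ranges over a set of dimension at most $d-1$. For fixed $v$, Euler's identity gives $\nabla h(v)\ne0$. So $G\mapsto G\nabla h(v)$ maps the symmetric matrices onto $\mathbb R^{d+1}$, and the condition on $G$ has codimension $d$. By (S1), the projection of $\mathcal Z_j$ to the symmetric matrices is a null set. It is also a cone.

Parametrize positive definite matrices by their upper-left block, their off-diagonal block and their Schur complement. In these coordinates, the map $(A,s)\mapsto sA^\top A$ for $s>0$ is

$$
(A_0,b,s)\mapsto(sA_0^\top A_0,\ sA_0^\top b,\ s),
$$

which is a submersion. The preimage of the null cone is therefore null, and membership in it does not depend on $s$. It follows that for almost every $A$, no maximizer of $\langle r,\Phi_{AX}\rangle$ lies on any of the hyperplanes.

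*Step 3: conclusion.* Let $\mathcal B$ be the set of $(X,\bar y)$ for which some nonzero critical residual has a maximizer on one of the hyperplanes. It is semialgebraic by Lemma 3.1 and (S1), and hence measurable.

For almost every $(X,\bar y)$ the set $\mathcal K(\bar y)$ is finite. Steps 1 and 2 then give $(AX,\bar y)\notin\mathcal B$ for almost every $A$. By Fubini's theorem, one fixed $A$ has this property for almost every $(X,\bar y)$. The map $X\mapsto AX$ is an affine bijection, so $\mathcal B$ is null.

Outside $\mathcal B$, for each nonzero critical residual $r$, the function $\langle r,\Phi_X\rangle$ is a polynomial near each of its maximizers. This gives H4(b). ∎
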